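# Calendar Invariance of Parallel Trends in Staggered Difference-in-Differences with a Scalar Diffusion Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

With time-varying covariates, parallel trends can be imposed period by period or on long differences, and the two assumptions are not nested. We ask when the period-by-period assumption holds regardless of the date on which periods begin. We study a scalar diffusion covariate, with smooth coefficients, that shifts the level and the growth rate of the untreated outcome by the same rule in all groups. Suppose the covariate is reflected in an interval, group volatilities are proportional, and its effect on growth is monotone and nonconstant. Then, in a panel of at least two periods, period-by-period parallel trends for all start dates is equivalent to parallel trends on every window, and to selection on the first and last covariate values alone. If the model is also time-homogeneous, parallel trends in a single period forces identical covariate dynamics, so baseline adjustment is already valid. On the real line, with bounded time-homogeneous coefficients and a bounded, nowhere flat effect on growth, one period again implies every window, without monotonicity or proportional volatilities. Gaussian examples give the size of the bias and show that boundedness matters.

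## 1 Introduction

Difference-in-differences (DiD) recovers the untreated trend of a treated group from the trend of comparable controls. Under staggered adoption, comparability is usually defined by covariates measured before treatment (Callaway and Sant'Anna, 2021; Chen et al., 2025). When the relevant covariates change over time, two formulations are available. The long-difference formulation conditions the change between two dates on the covariates at those dates (Caetano et al., 2022; Caetano and Callaway, 2024). Deng and Kang (2026) instead restrict each adjacent-period change and add the changes up. They point out that the two assumptions are not nested, and that theirs suits covariates that drive the growth of the outcome.

Which dates are adjacent, however, is decided by whoever collects the data. Population or income keeps moving between survey waves and keeps acting on the outcome. An analyst who defends parallel trends from January to January would seldom deny it from July to July. We call the period-by-period assumption *calendar invariant* if it holds for periods of one fixed length whatever their start date, and we ask when this happens. The requirement looks mild. It does not mention long differences, and in a time-homogeneous model it is met as soon as the assumption holds in one period.

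The question follows Roth and Sant'Anna (2023), who characterize invariance of parallel trends to the scale of the outcome, and Ghanem et al. (2022), who characterize invariance to the selection mechanism. The closest causal work is Zhang et al. (2011). They observe that sequential randomization in continuous time need not survive discrete observation, propose requiring it at every finite set of dates, and give a sufficient condition. Sun and Crawford (2023) study the bias that discretization causes in g-methods. We keep the period length fixed and obtain necessary and sufficient conditions for parallel trends.

The closest mathematical work concerns bridges, that is, laws of a process given its two endpoints. Diffusions with the same bridges are related by a Doob transform (Clark, 1991; Benjamini and Lee, 1997). Fitzsimmons (1998) shows, for time-homogeneous processes under duality and continuity conditions, that one common bridge law suffices. These theorems assume that entire path laws agree. Parallel trends equates only the conditional mean of one given path integral. We show that, in the models below, this mean already determines the bridges.

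We obtain four sets of results, all for a scalar diffusion covariate with smooth coefficients. (i) For a covariate reflected in an interval, with proportional volatilities and a monotone nonconstant effect on growth, calendar invariance over at least two periods implies parallel trends on every window. Under time homogeneity, one period forces identical covariate dynamics. (ii) For a reflected covariate with equal volatilities and any smooth effect on growth, parallel trends holds on every window exactly when the covariate acts only on the level of the outcome or the groups have the same bridges. (iii) On the real line, with bounded time-homogeneous coefficients and a bounded, nowhere flat effect, one window implies all. (iv) In the time-homogeneous monotone model on an interval, we also treat conditioning on a single covariate value and adoption at a covariate-dependent hazard. Such a hazard leaves conditional pre-trends exactly parallel and violates the assumption in every treated period.

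Section 2 sets up the model. Section 3 states the characterizations, and Section 4 computes the bias in Gaussian designs. Section 5 discusses implications and limitations. All proofs are in the Supplementary Material.

## 2 Causal difference-in-differences between waves

### 2.1 Average treatment effects on the treated

Time runs over $[0,T]$, and data are recorded at the waves $0,1,\ldots,T$. We use the notation of Deng and Kang (2026). The adoption group is $G\in\{1,\ldots,T,\infty\}$, and $Y_t(g)$ is the potential outcome under adoption in period $g$. For waves $1\le g\le t\le T$, the average treatment effect on the treated (ATT) is
$$
\tau_{g,t}=E\{Y_t(g)-Y_t(\infty)\mid G=g\}.
$$
There is one time-varying covariate $Z_t$. Any time-invariant covariates are conditioned on throughout. We fix an adoption group $g$ and let $j$ range over $\{g,\infty\}$, with $P(G=j)>0$.

**Assumption 1** (No anticipation, exogeneity, consistency). At every wave, $Y_t=Y_t(G)$, and $Y_t(g)=Y_t(\infty)$ if $t<g$. Treatment does not affect the path $Z=(Z_u)_{0\le u\le T}$.

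**Assumption 2** (Untreated outcome). For $t\in[0,T]$,
$$
Y_t(\infty)=U+f(t,Z_t)+\int_0^t h(u,Z_u)\,du+\varepsilon_t, \tag{1}
$$
where $f$ and $h$ are continuous, all terms are integrable, and $E(\varepsilon_t-\varepsilon_s\mid Z,G)=0$ for all $s,t$.

The unit effect $U$ may depend on $G$ arbitrarily. The function $f$ carries period effects and the effect of the covariate on the level, and $h$ is its effect on growth. Thus (1) combines the two structural examples of Deng and Kang (2026) in continuous time. Under (1), trends are parallel given the whole covariate path, so any failure below comes from observing that path only at the waves.

### 2.2 Identification

For $s<t$, we say that $\mathrm{PT}(s,t)$ holds if
$$
E\{Y_t(\infty)-Y_s(\infty)\mid Z_s,Z_t,G=g\}=E\{Y_t(\infty)-Y_s(\infty)\mid Z_s,Z_t,G=\infty\}.
$$
The period-by-period assumption with $X_k=(Z_{k-1},Z_k)$ is $\mathrm{PT}(k-1,k)$ for $k=1,\ldots,T$. The long-difference assumption is $\mathrm{PT}(g-1,t)$ for waves $t\ge g$. Define
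$$
m^j(s,x;t,y)=E\Big\{\int_s^t h(u,Z_u)\,du\;\Big|\;Z_s=x,\ Z_t=y,\ G=j\Big\}. \tag{2}
$$
In the models below, $m^j$ is continuous and $(Z_s,Z_t)$ has a positive density. Hence $\mathrm{PT}(s,t)$ means that $m^g(s,x;t,y)=m^\infty(s,x;t,y)$ for all $x,y$.

Let $\delta_{j,k}(X_k)=E(Y_k-Y_{k-1}\mid X_k,G=j)$. The identification formula of Deng and Kang (2026, Theorem 1) is
$$
\theta_{g,t}=E(Y_t-Y_{g-1}\mid G=g)-\sum_{k=g}^tE\{\delta_{\infty,k}(X_k)\mid G=g\}.
$$
Under Assumptions 1 and 2, substituting (1) gives
$$
\theta_{g,t}-\tau_{g,t}=\sum_{k=g}^tE\{(m^g-m^\infty)(k-1,Z_{k-1};k,Z_k)\mid G=g\}. \tag{3}
$$

### 2.3 Covariate dynamics

We consider two alternative models. Smooth means infinitely differentiable, and the subscripts $s,t,x,y,z$ on a function denote partial derivatives.

**Assumption 3** (Bounded covariate). Given $G=j$, $Z$ is a diffusion on $[0,1]$, reflected at both ends, with a positive initial density and generator
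$$
L^j=\tfrac12a_j(t,z)\partial_z^2+b_j(t,z)\partial_z,\qquad a_j(t,z)=\lambda_j(t)a(t,z).
$$
The functions $a>0$, $\lambda_j>0$, $b_j$ and $h$ are smooth on $[0,T]\times[0,1]$.

**Assumption 4** (Unbounded covariate). Given $G=j$, $Z$ is a diffusion on $\mathbb R$ with a positive initial density and generator $L^j=\tfrac12\sigma_j^2(z)\partial_z^2+b_j(z)\partial_z$, and $h=h(z)$. The functions $\sigma_j$, $b_j$, $h$ and all their derivatives are bounded, and $\inf\sigma_j>0$.

We say that $h$ is *monotone* if $h(t,\cdot)$ is nondecreasing and nonconstant for every $t$. The nonincreasing case follows by changing the sign of the outcome. The model is *time-homogeneous* if $L^g$, $L^\infty$ and $h$ do not depend on $t$. This leaves $f$ and the initial laws unrestricted. Under either assumption, the Markov property shows that adding other waves to $X_k$ does not change the period-by-period assumption.

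## 3 Calendar invariance

### 3.1 Bounded covariates

**Theorem 1.** *Under Assumptions 2 and 3 with monotone $h$, the following are equivalent.*

*(a) For some $\ell\in(0,T/2]$, $\mathrm{PT}(s,s+\ell)$ holds for every $s\in[0,T-\ell]$.*

*(b) $\mathrm{PT}(s,t)$ holds for all $0\le s<t\le T$.*

*(c) $a_g=a_\infty$ and $b_g=b_\infty+a_\infty\psi_z/\psi$ for a smooth $\psi(t,z)>0$ with $(\partial_t+L^\infty)\psi=0$ and $\psi_z=0$ at $z\in\{0,1\}$.*

*(d) $P(G=g\mid Z,\ G\in\{g,\infty\})$ depends on the path only through $(Z_0,Z_T)$.*

Supplementary Material A.2 contains the proof. With $\ell=1$ and $T\ge2$, a calendar-invariant period-by-period assumption implies the long-difference assumption. Conditions (c) and (d) do not involve $h$. Calendar invariance for one outcome with monotone $h$ therefore gives parallel trends for every outcome of the form (1).

The implications (c)$\Rightarrow$(d)$\Rightarrow$(b) are classical properties of the Doob transform. The new step is (a)$\Rightarrow$(c), and it works as follows. After the volatilities are shown to agree, sliding the window gives
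$$
a_\infty(s,x)\,m_x\,\rho_x=a_\infty(t,y)\,m_y\,\rho_y, \tag{4}
$$
where $m$ is the common value of (2) and $\rho$ is an adjusted log ratio of the two transition densities. So $\rho$ is constant along a flow that raises $x$ and lowers $y$. Monotonicity sends every interior trajectory to the same corner of the unit square. Hence $\rho$ is constant in $(x,y)$, which yields (c).

**Corollary 1.** *Under the conditions of Theorem 1, suppose that the model is time-homogeneous. The following are equivalent: (a) $\mathrm{PT}(s,t)$ holds for one window; (b) $L^g=L^\infty$; (c) for some wave $k$, the law of $Z_k$ given $Z_{k-1}$ is the same in the two groups. In that case, $E\{Y_t(\infty)-Y_s(\infty)\mid Z_0,G=j\}$ does not depend on $j$, for all $s,t$.*

In this model, the period-by-period assumption can be checked from the covariates alone, even for a group with no pre-trend. When it holds for every group, so does the baseline-conditional assumption of Callaway and Sant'Anna (2021) and Chen et al. (2025). When the dynamics differ, it fails for every period length.

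If parallel trends is required on every window, monotonicity can be dropped.

**Theorem 2.** *Under Assumptions 2 and 3 with $a_g=a_\infty$, $\mathrm{PT}(s,t)$ holds for all $s<t$ if and only if $h_z\equiv0$ or condition (c) of Theorem 1 holds.*

The first case is the model in which the covariate shifts only the level of the outcome. The two cases cannot be mixed. For example, it is not enough that the covariate affects growth only in years in which the groups have the same bridges. The proof is in Supplementary Material A.3.

### 3.2 Unbounded covariates

The proof of Theorem 1 uses the reflecting boundary. A different argument gives a similar conclusion on the real line. It needs neither monotonicity nor proportional volatilities.

**Theorem 3.** *Under Assumptions 2 and 4, suppose that $h$ is not constant on any interval. The following are equivalent.*

*(a) $\mathrm{PT}(s,t)$ holds for one window.*

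*(b) $\mathrm{PT}(s,t)$ holds for every window.*

*(c) $\sigma_g=\sigma_\infty$ and $b_g=b_\infty+\sigma_\infty^2\psi'/\psi$ for a smooth $\psi(z)>0$ with $L^\infty\psi=\beta\psi$ for some constant $\beta$.*

*(d) Condition (d) of Theorem 1 holds.*

*If the covariate is recurrent in both groups, these conditions are equivalent to $L^g=L^\infty$.*

In this model, the period-by-period and long-difference assumptions are therefore the same assumption. The proof, in Supplementary Material A.4, lets the endpoints move far apart. That device is borrowed from the high-velocity method of inverse scattering (Enss and Weder, 1995).

**Remark 1.** If $\sigma_g=\sigma_\infty$, the groups need not be assumed to share equation (1). Let each have its own $(f_j,h_j)$ satisfying the conditions of Theorem 3. Then the period-by-period assumption still implies $\mathrm{PT}(s,t)$ for all waves $s<t$ (Supplementary Material A.4).

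**Remark 2.** Failure of parallel trends need not prevent identification. Under Assumptions 1 and 2 and either covariate model, time homogeneity makes $m^g-m^\infty$ the same function in every period. For $g\ge2$ it is observed in period $g-1$, so (3) gives
$$
\tau_{g,t}=\theta_{g,t}-\sum_{k=g}^tE\{\delta_{g,g-1}(X_k)-\delta_{\infty,g-1}(X_k)\mid G=g\}. \tag{5}
$$
This is a conditional form of the familiar extrapolation of pre-trends (Mora and Reggio, 2019).

### 3.3 Choice of conditioning covariates

For a covariate that affects only growth, Deng and Kang (2026) condition on its current value alone. In a stationary model, this does not relax the restriction.

**Theorem 4.** *Under the conditions of Corollary 1, suppose that $a_g=a_\infty$ and that $f$ does not depend on $z$. Fix a wave $k\ge1$.*

*(i) $E\{Y_k(\infty)-Y_{k-1}(\infty)\mid Z_{k-1},G=j\}$ is free of $j$ if and only if $L^g=L^\infty$.*

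*(ii) If $Z$ is stationary in both groups, then $E\{Y_k(\infty)-Y_{k-1}(\infty)\mid Z_k,G=j\}$ is free of $j$ if and only if the covariate path has the same law in both groups.*

In case (ii), the assumption holds only when there is no covariate imbalance to adjust for. The proof, in Supplementary Material A.5, adapts the argument of Isakov (1991) for parabolic inverse problems with final data.

### 3.4 Connection with selection into adoption

So far the covariate dynamics were specified within groups. We now let all units share the same dynamics and let the covariate influence adoption between waves.

**Theorem 5.** *Let Assumptions 1 and 2 hold with $h=h(z)$ smooth and monotone. Suppose that, in the whole population, $Z$ is a time-homogeneous reflected diffusion on $[0,1]$ with smooth coefficients, positive volatility and a positive initial density. Suppose that*
$$
P(G>k\mid Z)=\exp\Big\{-\int_0^k\eta(Z_u)\,du\Big\},\qquad k=1,\ldots,T,
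$$
*for a smooth hazard $\eta>0$.*

*(i) $\mathrm{PT}(k-1,k)$ holds for every $k<g$.*

*(ii) For each $k\ge g$, $\mathrm{PT}(k-1,k)$ holds if and only if $\eta$ is constant.*

*(iii) If $\eta$ is nondecreasing and nonconstant, then $\theta_{g,t}-\tau_{g,t}$ is positive and strictly increasing in $t$.*

Conditional pre-trends do not reveal this bias, and (5) does not remove it. Shahn et al. (2022) and Dukes et al. (2026) argue that never-treated comparisons are valid only by coincidence when a time-varying covariate drives both adoption and trends. Their argument conditions on covariates measured up to adoption. Theorem 5 shows that, in this model, the failure persists after conditioning on later waves and no coincidence can occur. The proof is in Supplementary Material A.6.

## 4 Gaussian examples

### 4.1 Designs

We take $h(z)=z$ on the real line and $f=0$. All quantities are then exact. Because $h$ is unbounded, the designs lie outside Assumptions 3 and 4.

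In Designs A–C, $Z$ is a Brownian motion with constant volatility $\sigma_j$ and drift $b_j(t)$. Let $v=b_g-b_\infty$. Integrating the mean of the bridge gives
$$
m^g-m^\infty=\int_s^t v(u)\Big(\frac{s+t}2-u\Big)du. \tag{6}
$$
Design A has constant $v$. Design B has $v=(-1)^{k+1}$ on $(k-1,k]$. These are continuous-time analogues of Designs 3 and 4 of Deng and Kang (2026). Design C has $v(u)=\cos\omega u$, where $\omega>0$ solves $\tan(\omega/2)=\omega/2$.

In Design D, $Z$ is a stationary Ornstein–Uhlenbeck process with drift $-\kappa(z-\mu_j)$ and $\mu_g\ne\mu_\infty$.

### 4.2 Results

*Design A.* The gap (6) vanishes on every window, even if $\sigma_g\ne\sigma_\infty$. So the implication (b)$\Rightarrow$(c) of Theorem 3 can fail for unbounded $h$.

*Design B.* The gap vanishes on each period and equals $1$ on $[0,2]$. On the shifted period $[r,1+r]$, $0\le r\le1$, it equals $r(1-r)$. This design separates the two assumptions because its drift changes exactly on the survey dates.

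*Design C.* On a window with midpoint $u$ and half-length $r$, the gap is $2\omega^{-2}\sin(\omega u)\{\sin(\omega r)-\omega r\cos(\omega r)\}$. It vanishes on every window of length one, but not on $[0,2]$. Thus calendar invariance does not imply the long-difference assumption for all diffusions, and Theorem 1 cannot follow from adding up adjacent changes.

*Design D.* On a window of length $\ell$, the unadjusted gap is $\ell(\mu_g-\mu_\infty)$. By Gaussian regression, conditioning on one endpoint leaves the fraction $1-(1-e^{-\kappa\ell})/(\kappa\ell)$ of it. Conditioning on both leaves the fraction $1-\tanh(\kappa\ell/2)/(\kappa\ell/2)$, which is about $(\kappa\ell)^2/12$ for short windows. Table 1 reports these fractions for a four-period horizon.

**Table 1.** Percentage of the unadjusted bias for $\tau_{g,g+3}$ that remains after adjustment in Design D.

| Autocorrelation $e^{-\kappa}$ | Baseline $Z_{g-1}$ | Long difference | Period by period, $Z_k$ | Period by period, $(Z_{k-1},Z_k)$ |
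|---|---|---|---|---|
| 0.9 | 18.4 | 1.5 | 5.1 | 0.1 |
| 0.5 | 66.2 | 36.4 | 27.9 | 3.8 |
| 0.1 | 89.1 | 78.3 | 60.9 | 28.9 |

All four assumptions fail in this design. The period-by-period formula with both endpoints has the smallest bias.

## 5 Discussion

Under the conditions of Theorems 1 and 3, a period-by-period assumption that holds for every start date implies the long-difference assumption. In these models, preferring it on grounds of exact validity requires a reason why the survey dates are special. Such reasons exist. If the covariate is Markov in the population and adoption depends on it only through the recorded values, the groups share their bridges within each period, and the assumption holds for every $h$.

Without such a reason, the period-by-period formula is best viewed as an approximation, and Table 1 shows that it can be a good one. We suggest conditioning on both endpoints of each period, even when the covariate is thought to affect only growth. We also suggest comparing covariate transition laws across groups and reporting the persistence of the covariate.

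Our theorems concern exact equality and give no lower bound on the size of a violation. Except in Theorem 5(iii), a violation may average to zero in (3). They also assume a Markov covariate measured at points in time, so they do not cover period averages. We do not know whether Theorem 1 holds for nonmonotone $h$ or nonproportional volatilities.

Several covariates would need further conditions. Let the control covariate be Brownian motion reflected in a disc, let the treated covariate be such a process rotated through the angle $2\pi t$, and let $h$ depend on the radius. Parallel trends then holds on every window of length one, although the bridges differ.

## Supplementary Material

### A.1 Preliminaries for the bounded covariate

We use three standard facts about uniformly parabolic equations on $[0,1]$ with smooth coefficients. We drop the group index when only one group is involved, and write $L=\tfrac12a\partial_z^2+b\partial_z$ with formal adjoint $L^*$.

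(P1) The transition density $p(s,x;t,y)$ of the reflected diffusion is smooth and positive for $s<t$ and $x,y\in[0,1]$. In $(s,x)$ it solves $(\partial_s+L)p=0$, with $p_x=0$ at the ends. In $(t,y)$ it solves $(\partial_t-L^*)p=0$, with $\tfrac12(ap)_y-bp=0$ at the ends (Itô, 1992).

(P2) Solutions with either boundary condition and a smooth source are smooth up to the boundary away from the starting time. A Neumann solution without source is also smooth at the starting time if its datum is smooth and constant near each end (Ladyzhenskaya et al., 1968, Chapter IV).

(P3) A solution without source, with zero boundary values and a nonnegative nonzero datum, is afterwards positive inside and has a positive inward derivative at both ends (Protter and Weinberger, 1967, Chapter 3).

Let $P_{s,t}$ be the transition operator, and put
$$
c=b(s,x)+a(s,x)(\log p)_x,\qquad c^*=a_z(t,y)-b(t,y)+a(t,y)(\log p)_y .
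$$

**Lemma 1.** *The function $m$ is smooth for $s<t$ and $x,y\in[0,1]$. It satisfies $m_x=0$ for $x\in\{0,1\}$, $m_y=0$ for $y\in\{0,1\}$, and*
$$
m_s+\tfrac12a(s,x)m_{xx}+c\,m_x+h(s,x)=0, \tag{A1}
$$
$$
-m_t+\tfrac12a(t,y)m_{yy}+c^*m_y+h(t,y)=0. \tag{A2}
$$

*Proof.* We have
$$
K:=pm=\int_s^t\!\!\int_0^1p(s,x;u,z)\,h(u,z)\,p(u,z;t,y)\,dz\,du .
$$
Split the time integral at a fixed $r\in(s,t)$. The part over $(s,r)$ is the Duhamel solution of the backward Neumann problem with source $hp$ and zero datum at $r$. This source is smooth for $s\le r<t$, and derivatives in $(t,y)$ solve the same problem with differentiated sources. By (P2), this part is smooth for $s<r<t$. In $(t,y)$, it solves the forward problem without source. The part over $(r,t)$ is treated symmetrically.

Hence $K$ is smooth, obeys both boundary conditions in (P1), and satisfies $(\partial_s+L)K=-h(s,x)p$ and $(\partial_t-L^*)K=h(t,y)p$. Substitute $K=pm$ and divide by $p$. ∎

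Call a smooth function $R$ on $[0,1]$ *strongly increasing* if $R'>0$ on $(0,1)$, $R'(0)=R'(1)=0$, and $R''(0)>0>R''(1)$. This property is preserved on adding a smooth nondecreasing function whose derivative vanishes at the ends.

**Lemma 2.** *(i) Consider a uniformly parabolic Neumann problem with smooth coefficients, no source and no zeroth-order term. If its datum $\phi$ is smooth, nondecreasing and nonconstant, the solution is strongly increasing at every time other than the starting time.*

*(ii) For such $\phi$ and $s<u<t$, $E\{\phi(Z_u)\mid Z_s=x,Z_t=y\}$ is strongly increasing in each of $x$ and $y$, for every value of the other in $[0,1]$. If $h$ is monotone, so is $m$.*

*(iii) $(\log p)_{xy}>0$ for $x,y\in(0,1)$.*

*Proof.* (i) Suppose first that $\phi'$ has compact support in $(0,1)$. By (P2), the spatial derivative of the solution is smooth. It solves a linear parabolic equation with zero boundary values and datum $\phi'$, so (P3) applies.

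In general, write $\phi=\phi_1+\phi_2$, with $\phi_1$ of the kind just treated and $\phi_2$ nondecreasing. The function $\phi_2$ is a uniform limit of data of that kind. Its solution is therefore nondecreasing, and it is smooth with zero derivative at the ends. The sum is strongly increasing.

(ii) The conditional expectation equals $\int p(s,x;u,z)\phi(z)p(u,z;t,y)\,dz/p(s,x;t,y)$. In $(s,x)$, it solves (A1) without the term $h$, with Neumann conditions and datum $\phi$ at $s=u$. The coefficient $c$ is smooth for $s\le u$, so (i) applies. In $(t,y)$, use (A2) in the same way.

For $m$, the integral in (2) over the middle third of $[s,t]$ is strongly increasing. The rest is nondecreasing, and by Lemma 1 it is smooth with zero derivative at the ends.

(iii) This is a strict form of the total positivity in Karlin and McGregor (1959). Let $\chi>0$ be smooth and constant near each end. The ratio $P_{s,u}(\phi\chi)/P_{s,u}\chi$ solves the backward Neumann problem with drift $b+a(\log P_{s,u}\chi)_x$, so it is nondecreasing in $x$. Letting $\chi$ concentrate at two points $z<z'$ shows that $p(s,x;u,z')/p(s,x;u,z)$ is nondecreasing in $x$. Thus $\phi_0(z)=\partial_x\log p(s,x;u,z)$ is nondecreasing in $z$.

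Fix $x\in(0,1)$. If $\phi_0$ were constant, it would be zero, because $\int p_x\,dz=0$. Then $\partial_xP_{s,u}\phi(x)=0$ for every $\phi$, contradicting (i). So $\phi_0$ is nonconstant. The Chapman–Kolmogorov equation gives
$$
\partial_x\log p(s,x;t,y)=E\{\phi_0(Z_u)\mid Z_s=x,Z_t=y\},
$$
which is strongly increasing in $y$ by (ii). ∎

When $a_g=a_\infty$, we write $a$ for the common value and define
$$
\Psi(t,z)=\int_0^z\frac{b_g-b_\infty}{a}(t,z')\,dz',\qquad V=e^{-\Psi}(\partial_t+L^\infty)e^\Psi,
$$
$$
\rho(s,x;t,y)=\log\frac{p^g(s,x;t,y)}{p^\infty(s,x;t,y)}+\Psi(s,x)-\Psi(t,y).
$$

**Lemma 3.** *Suppose that $a_g=a_\infty$. Then $c^g-c^\infty=a(s,x)\rho_x$ and $c^{*g}-c^{*\infty}=a(t,y)\rho_y$. Moreover,*
$$
\rho_s+\tfrac12a(s,x)(\rho_{xx}+\rho_x^2)+c^\infty\rho_x=V(s,x), \tag{A3}
$$
$$
-\rho_t+\tfrac12a(t,y)(\rho_{yy}+\rho_y^2)+c^{*\infty}\rho_y=V(t,y), \tag{A4}
$$
$$
\rho_x=\Psi_z(s,x)\ \text{ for }x\in\{0,1\},\qquad \rho_y=\Psi_z(t,y)\ \text{ for }y\in\{0,1\}. \tag{A5}
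$$
*If $V_z\equiv0$ and $\Psi_z(t,0)=\Psi_z(t,1)=0$ for all $t$, then condition (c) of Theorem 1 holds.*

*Proof.* The first two identities follow from the definitions. For every smooth $q$,
$$
(\partial_t+L^\infty-V)(e^\Psi q)=e^\Psi(\partial_t+L^g)q .
$$
By this identity and its formal adjoint, $\tilde p=e^{\Psi(s,x)}p^ge^{-\Psi(t,y)}$ satisfies $(\partial_s+L^\infty)\tilde p=V(s,x)\tilde p$ and $(-\partial_t+L^{\infty*})\tilde p=V(t,y)\tilde p$. Substituting $\tilde p=e^\rho p^\infty$ gives (A3) and (A4).

By (P1), $(\log p^j)_x=0$ for $x\in\{0,1\}$ and $(\log p^j)_y=(2b_j-a_z)/a$ for $y\in\{0,1\}$. This gives (A5). For the last claim, take $\psi=\exp\{\Psi-\int_0^tV(u)\,du\}$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

*(a)$\Rightarrow$(c).* Fix $s\in(0,T-\ell)$, put $t=s+\ell$, and let $D=m^g-m^\infty$. Since $D$ vanishes on all windows of length $\ell$, its spatial derivatives vanish there, and $D_s+D_t=0$. Write $m$ for the common function of $(x,y)$.

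*Step 1: the volatilities agree.* Let $d=\lambda_g-\lambda_\infty$. At the corners of $[0,1]^2$ we have $m_x=m_y=0$. Subtracting (A1) and (A2) across groups and using $D_s+D_t=0$ gives, at each corner,
$$
d(s)\,a(s,x)\,m_{xx}=d(t)\,a(t,y)\,m_{yy}.
$$
By Lemma 2(ii), $m_{xx}$ and $m_{yy}$ are both positive at $(0,0)$, while $m_{xx}>0>m_{yy}$ at $(0,1)$. So $d(s)$ is both a positive and a negative multiple of $d(t)$, and $d(s)=d(t)=0$. Because $\ell\le T/2$, the times $s$ and $s+\ell$ cover a dense subset of $[0,T]$. Hence $a_g=a_\infty$, which we now denote by $a$.

*Step 2: $\rho$ is constant on the square.* By Lemma 3, the same subtraction now gives $D_s+a(s,x)\rho_xm_x=0$ and $-D_t+a(t,y)\rho_ym_y=0$ on the whole square. Together with $D_s+D_t=0$, this proves (4).

Keeping $s$ and $t$ fixed, consider the flow
$$
\dot x=a(s,x)\,m_x(x,y),\qquad \dot y=-a(t,y)\,m_y(x,y).
$$
The vector field is smooth and tangent to the edges, so a trajectory that starts in the open square stays there. By Lemma 2(ii), $x$ increases and $y$ decreases along it. It therefore converges to a zero $(x^*,y^*)$ of the field with $x^*>0$ and $y^*<1$. By Lemma 2(ii) again, this zero is $(1,0)$. By (4), $\rho$ is constant along the trajectory. Continuity gives $\rho(s,x;t,y)=\rho(s,1;t,0)$ for all $x,y$.

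*Step 3: conclusion.* By (A5), $\Psi_z$ vanishes at both ends at times $s$ and $t$. By (A3) and (A4),
$$
V(s,x)-V(t,y)=\rho_s+\rho_t=\frac{d}{ds}\rho(s,1;s+\ell,0),
$$
which does not depend on $(x,y)$. Thus $V_z=0$ at times $s$ and $t$. Both conclusions extend to $[0,T]$ by continuity, and Lemma 3 gives (c).

*(c)$\Rightarrow$(d).* In group $\infty$, Itô's formula shows that $\psi(t,Z_t)/\psi(0,Z_0)$ is a bounded positive martingale. The reflection terms vanish because $\psi_z=0$ at the ends. By Girsanov's theorem, this change of measure adds the drift $a_\infty\psi_z/\psi$. The likelihood ratio of the two path laws is thus $\psi(T,Z_T)/\psi(0,Z_0)$ times the ratio of the initial densities. Bayes' rule gives (d).

*(d)$\Rightarrow$(b).* The two laws of $(Z_0,Z_T)$ are equivalent. By (d), the path laws are then equivalent, with a likelihood ratio that is a function of $(Z_0,Z_T)$. In group $\infty$, the path on $[s,t]$ is independent of $(Z_0,Z_T)$ given $(Z_s,Z_t)$. Reweighting therefore leaves its conditional law unchanged, and $m^g=m^\infty$.

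The implication (b)$\Rightarrow$(a) is immediate. ∎

*Proof of Corollary 1.* Now $m^j$ depends on $(s,t)$ only through $t-s$, and the diffusions extend to any horizon. Equality on one window thus gives condition (a) of Theorem 1 on a long enough horizon. By the proof above, $a_g=a_\infty$, $V$ is a constant, and $L^\infty e^\Psi=Ve^\Psi$ with $\Psi'(0)=\Psi'(1)=0$. Integrating against the invariant law of $L^\infty$ gives $V=0$. Then $(e^\Psi)'$ solves a homogeneous first-order linear equation and vanishes at $0$. So $\Psi'\equiv0$ and $L^g=L^\infty$.

Condition (b) clearly implies (a) and (c). It also implies the last claim, because the path has the same law given $Z_0$ in both groups.

Finally, assume (c). The common transition operator has a unique invariant law $\mu$, and both generators are self-adjoint on $L^2(\mu)$. By the spectral theorem, $e^{L^g}=e^{L^\infty}$ implies $L^g=L^\infty$, as in Hansen et al. (1998). ∎

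### A.3 Proof of Theorem 2

If $h_z\equiv0$, then $m^g=m^\infty$ trivially. The proof of (c)$\Rightarrow$(b) above did not use monotonicity. This proves sufficiency.

For necessity, let $m^g=m^\infty=m$ on $\Omega=\{0<s<t<T,\ 0<x,y<1\}$. Subtracting (A1) across groups gives $\rho_xm_x=0$ on $\Omega$.

Suppose that $m_x=0$ on an open set $O\subset\Omega$. Differentiating (A1) in $x$ gives $h_z(s,x)=0$ on $O$. Differentiating (A2) in $x$ gives $a(t,y)(\log p^\infty)_{xy}\,m_y=0$, so $m_y=0$ on $O$ by Lemma 2(iii). Differentiating (A2) in $y$ then gives $h_z(t,y)=0$ on $O$. The same three differentiations apply to (A3) and (A4). They show that if $\rho_x=0$ on an open set, then $\rho_y=0$ and $V_z(s,x)=V_z(t,y)=0$ there.

Now let $h_z\ne0$ on a nonempty open set $N\subset(0,T)\times(0,1)$. Let $\Omega_N$ be the open subset of $\Omega$ on which $(s,x)\in N$ or $(t,y)\in N$. By the previous paragraph, $m_x\ne0$ on a dense subset of $\Omega_N$. Hence $\rho_x=0$ on $\Omega_N$, and so $\rho_y=0$ and $V_z(s,x)=V_z(t,y)=0$ on $\Omega_N$.

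Any $(u,z)\in(0,T)\times(0,1)$ can be paired with a point of $N$ at a different time to form an element of $\Omega_N$. Thus $V_z\equiv0$. Letting $z$ tend to $0$ or $1$ in this pair and using (A5) gives $\Psi_z(u,0)=\Psi_z(u,1)=0$. Lemma 3 completes the proof. ∎

### A.4 Proofs of Theorem 3 and Remark 1

Rescale time so that the window has length one, and write $m=m(x,y)$. Let $C_b^\infty$ be the class of bounded functions with bounded derivatives of all orders. First consider a single diffusion with constant variance $\lambda$ and drift $b\in C_b^\infty$. With $B$ a standard Brownian bridge, set
$$
w=y-x,\qquad \xi_u=x+uw+\sqrt\lambda B_u,\qquad I_\phi=\int_0^1\phi(\xi_u)\,du,\qquad \bar\phi=\frac1w\int_x^y\phi .
$$
In this section, put $V=b^2/(2\lambda)+b'/2$, $Q=Ee^{-I_V}$ and $\zeta=e^{-I_V}/Q$. Girsanov's theorem and Itô's formula give
$$
p(x,y)=(2\pi\lambda)^{-1/2}\exp\Big(-\frac{w^2}{2\lambda}+\frac1\lambda\int_x^yb\Big)Q,\qquad m=E(I_h\zeta).
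$$

The same formulas for a general window, with $V-\vartheta h$ in place of $V$, give the Feynman–Kac kernel of $L+\vartheta h$ and show that it is smooth in all its arguments. Differentiating its backward and forward equations at $\vartheta=0$ yields (A1) and (A2). Since $m_s+m_t=0$, their difference is
$$
\tfrac\lambda2(m_{xx}-m_{yy})+w(m_x+m_y)+\lambda\{(\log Q)_xm_x-(\log Q)_ym_y\}=h(y)-h(x). \tag{A6}
$$

**Lemma 4.** *Write $\approx$ for equality up to an error $O(1/w)$, uniformly over $w\ge1$. Then*
$$
m\approx\bar h,\qquad wm_x\approx\bar h-h(x),\qquad wm_y\approx h(y)-\bar h,\qquad w(m_{xx}-m_{yy})\approx-h'(x)-h'(y),
$$
$$
w(\log Q)_x\approx V(x)-\bar V,\qquad w(\log Q)_y\approx\bar V-V(y).
$$

*Proof.* Bounds on random variables below hold in every $L^r$, $r<\infty$. For a polynomial $q$ and $\phi'\in C_b^\infty$, Itô's formula gives
$$
w\int_0^1q\,\phi'(\xi)\,du=q(1)\phi(y)-q(0)\phi(x)-\int_0^1q'\phi(\xi)\,du-R, \tag{A7}
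$$
where $R=\sqrt\lambda\int q\,\phi'(\xi)\,dB+\tfrac\lambda2\int q\,\phi''(\xi)\,du$. We have $dB_u=dW_u-B_u\,du/(1-u)$ for a Brownian motion $W$, and $\|B_u\|_r=O(\sqrt{1-u})$. Hence $R=O(1)$.

Let $\phi\in C_b^\infty$. Applying (A7) to an antiderivative of $\phi$, with $q=1$, gives $I_\phi=\bar\phi+O(1/w)$. Applying it to $\phi$ and its derivatives gives $\int q\,\phi^{(n)}(\xi)\,du=O(1/w)$ for every $n\ge1$. In particular, for $i+k\ge1$,
$$
\partial_x^i\partial_y^kI_\phi=\int_0^1(1-u)^iu^k\phi^{(i+k)}(\xi_u)\,du=O(1/w).
$$
Gaussian integration by parts gives $E\{B_u\phi'(\xi_u)\}=\sqrt\lambda\,u(1-u)E\phi''(\xi_u)$. Therefore
$$
ER=\lambda\,E\int_0^1q(u)\big(\tfrac12-u\big)\phi''(\xi_u)\,du=O(1/w).
$$
Take expectations in (A7) with $q=1-u$, with $q=u$, and with $q=1-2u$ and $\phi'$ in place of $\phi$. This gives
$$
wE\partial_xI_\phi\approx\bar\phi-\phi(x),\qquad wE\partial_yI_\phi\approx\phi(y)-\bar\phi,\qquad wE(\partial_x^2-\partial_y^2)I_\phi\approx-\phi'(x)-\phi'(y).
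$$

Since $V$ is bounded, $\zeta-1$ and the first two derivatives of $\zeta$ are $O(1/w)$. This gives $m\approx\bar h$. The derivatives of $\zeta$ have mean zero, so $I_h$ may be replaced by $I_h-\bar h=O(1/w)$ in any expectation in which it multiplies them. Consequently, for every derivative $\partial$ of order one or two, $\partial m=E\partial I_h+O(w^{-2})$. For first derivatives we also have $\partial\log Q=-E(\zeta\,\partial I_V)=-E\partial I_V+O(w^{-2})$. ∎

*Proof of Theorem 3.* Assume (a), so that $m^g=m^\infty=m$.

*Step 1: the volatilities are proportional.* The coordinate $\int_0^z1/\sigma_j$ gives group $j$ unit variance and keeps its drift and $h$ in $C_b^\infty$. With $w_j=\int_x^y1/\sigma_j$, Lemma 4 gives
$$
\sigma_j(x)\,w_j\,m_x=m-h(x)+O(1/w),\qquad j\in\{g,\infty\}.
$$
Choose $y_n\to\infty$ along which, at $x=0$, $m\to\alpha$ and $w_g/w_\infty\to r\in(0,\infty)$. The same limits hold for each fixed $x$, because $m_x=O(1/w)$ and changing $x$ changes $w_j$ by a constant. Eliminating $m_x$ gives
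$$
\{r\sigma_g(x)-\sigma_\infty(x)\}\{\alpha-h(x)\}=0 .
$$
The set $\{h\ne\alpha\}$ is dense, so $\sigma_\infty=r\sigma_g$. We now work in the coordinate in which group $\infty$ has variance $1$ and group $g$ has constant variance $\lambda=r^{-2}$.

*Step 2: $\lambda=1$.* Put $\rho=\lambda\log Q_g-\log Q_\infty$. Subtracting (A6) across groups gives
$$
\tfrac12(\lambda-1)(m_{xx}-m_{yy})+\rho_xm_x-\rho_ym_y=0. \tag{A8}
$$
Multiplying by $w$ and applying Lemma 4 gives $(\lambda-1)\{h'(x)+h'(y)\}=O(1/w)$. If $\lambda\ne1$, then $h'(x)=-\lim_{y\to\infty}h'(y)$ for every $x$. So $h$ is affine and bounded, hence constant, which is excluded.

*Step 3: the drifts.* Now let $V=V_g-V_\infty$. Multiplying (A8) by $w^2$ and applying Lemma 4 gives
$$
\{V(x)-\bar V\}\{h(x)-\bar h\}=\{V(y)-\bar V\}\{h(y)-\bar h\}+O(1/w).
$$
Choose $y_n\to\infty$ along which $V(y_n)$ and $h(y_n)$ converge, $\bar V\to\beta$, and $\bar h\to\alpha$. The limits of the averages do not depend on $x$. Hence, for a constant $\gamma$,
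$$
\{V(x)-\beta\}\{h(x)-\alpha\}=\gamma\quad\text{for all }x .
$$
As a limit of averages of the continuous function $h$, the number $\alpha$ lies in the closure of its range. Since $V$ is bounded, $\gamma=0$. Thus $V=\beta$ on the dense set $\{h\ne\alpha\}$, and so everywhere. For $\psi(z)=\exp\int_0^z(b_g-b_\infty)$, direct calculation gives $L^\infty\psi=(V_g-V_\infty)\psi=\beta\psi$. This is (c), which does not depend on the coordinate.

For (c)$\Rightarrow$(d), the drift difference is bounded, so Girsanov's theorem applies. It gives the likelihood ratio $e^{-\beta T}\psi(Z_T)/\psi(Z_0)$ conditional on $Z_0$. The implications (d)$\Rightarrow$(b)$\Rightarrow$(a) follow as in A.2.

Under (c), we also have $L^g(1/\psi)=-\beta/\psi$. Depending on the sign of $\beta$, either $\psi(Z_t)$ in group $\infty$ or $1/\psi(Z_t)$ in group $g$ is a positive supermartingale from any starting point, and so converges. Recurrence then forces $\psi$ to be constant, and $L^g=L^\infty$. The converse is (c) with $\psi=1$. ∎

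*Proof of Remark 1.* Use the common unit-variance coordinate, define $m^j$ with $h_j$, and put $F=f_g-f_\infty$. Then $\mathrm{PT}(k-1,k)$ reads
$$
(m^g-m^\infty)(x,y)=F(k-1,x)-F(k,y).
$$
By Lemma 4, the first derivatives of the left side are $O(1/w)$. Letting $y\to\infty$, or $x\to-\infty$, shows that $F(k-1,\cdot)$ and $F(k,\cdot)$ are constant. So $m^g$ and $m^\infty$ have the same derivatives. The expansion of $wm_x$ then shows that $h_g-h_\infty$ is a constant $h_0$.

Equation (A8) and Step 3 use only the equality of the derivatives of $m^g$ and $m^\infty$, so the bridges agree. The difference between the groups' conditional trends from wave $s$ to wave $t$ is therefore the constant $F(t)-F(s)+h_0(t-s)$. This is the sum of the one-period differences, each of which is zero. ∎

### A.5 Proof of Theorem 4

(i) Sufficiency is clear. For necessity, let $P^j_t$ be the semigroup of $L^j$ on $L^2[0,1]$, and put $u_j(t)=\int_0^tP_r^jh\,dr$. The hypothesis is $u_g(1)=u_\infty(1)$. Both generators have the same Neumann domain, and $\dot u_j=L^ju_j+h$.

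Let $d=b_g-b_\infty$ and $A(t)=\partial_zu_\infty(t)$. Then $v=u_g-u_\infty$ solves $\dot v=L^gv+dA$ with $v(0)=0$. We have $A(0)=0$ and $\dot A(t)=\partial_zP_t^\infty h$. This derivative is continuous in $L^2$ for $t\ge0$, because $h$ lies in the form domain $H^1$. It is positive on $(0,1)$ for $t>0$, by Lemma 2(i).

Let $d_+$ and $d_-$ be the positive and negative parts of $d$, and set
$$
v_\pm(t)=\int_0^tP_r^g\{d_\pm A(t-r)\}\,dr .
$$
The sources are continuously differentiable in $L^2$. So $v_\pm(t)$ lies in the domain of $L^g$, and
$$
\dot v_\pm(t)=L^gv_\pm(t)+d_\pm A(t)=\int_0^tP^g_r\{d_\pm\dot A(t-r)\}\,dr .
$$
Since $v=v_+-v_-$, the hypothesis gives $v_+(1)=v_-(1)=:v_*$.

Suppose that $d\not\equiv0$. One of $d_\pm$ is nonzero, so $v_*>0$, and hence both are nonzero. Thus $\dot v_+(1)>0$ and $\dot v_-(1)>0$. At each point, one of $d_\pm$ vanishes. Therefore $L^gv_*\ge\min\{\dot v_+(1),\dot v_-(1)\}>0$ almost everywhere. This is impossible, because $L^gv_*$ integrates to zero against the invariant law.

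(ii) A stationary reflected scalar diffusion is reversible, so conditioning on $Z_k$ gives the same function $u_j(1)$. By (i), the assumption is equivalent to $L^g=L^\infty$. Under stationarity, this is equivalent to equality of the path laws. ∎

### A.6 Proof of Theorem 5

Let $H=\int_{k-1}^kh(Z_u)\,du$ and $N=\int_{k-1}^k\eta(Z_u)\,du$. For any group $j$, $P(G=j\mid Z)$ is a product of one factor for each period. The factor for period $k$ is $e^{-N}$ if $j>k$, $1-e^{-N}$ if $j=k$, and $1$ if $j<k$. Given the waves, the segments of the population path are independent bridges. The bridge of group $j$ in period $k$ is therefore the population bridge reweighted by this factor.

Let $E_{xy}$ denote expectation under the population bridge, and put $M_\vartheta=E_{xy}(He^{-\vartheta N})/E_{xy}(e^{-\vartheta N})$. In period $k$,
$$
m^g-m^\infty=
\begin{cases}
0,&k<g,\\
(M_0-M_1)/(1-E_{xy}e^{-N}),&k=g,\\
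M_0-M_1,&k>g.
\end{cases}
$$
This proves (i).

Let $L$ be the population generator, and let $\psi_\vartheta>0$ be the principal Neumann eigenfunction of $L-\vartheta\eta$. Consider the reflected diffusion with the added drift $a\psi_\vartheta'/\psi_\vartheta$. By Girsanov's theorem, its likelihood ratio over period $k$ is a constant times $e^{-\vartheta N}\psi_\vartheta(Z_k)/\psi_\vartheta(Z_{k-1})$. So $M_\vartheta$ is the function (2) for this diffusion. By Corollary 1, $M_0\equiv M_1$ if and only if $\psi_1$ is constant, that is, if and only if $\eta$ is constant. This proves (ii).

For (iii), let $\operatorname{cov}_\vartheta$ denote covariance under the reweighted bridge. Then
$$
\frac{dM_\vartheta}{d\vartheta}=-\int_{k-1}^k\!\int_{k-1}^k\operatorname{cov}_\vartheta\{h(Z_u),\eta(Z_r)\}\,du\,dr .
$$
For $k-1<u<r<k$, the conditional mean of $\eta(Z_r)$ given $Z_u$ under this bridge is strictly increasing, by Lemma 2(ii). The function $h$ is nondecreasing and nonconstant, and $Z_u$ has a positive density. So the covariance is positive. The case $r<u$ follows by exchanging $h$ and $\eta$. Thus $M_0>M_1$ everywhere, and every summand in (3) is positive. ∎
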